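# Facility location under two linear reliability orders: a short proof by assigning nodes to edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider opening k facilities at the nodes of a network with failing edges, so that the expected demand connected to a facility is as large as possible. In each disruption scenario the edges obey a Linear Reliability Order (LRO): when an edge fails, so does every edge that is no more reliable. Hassin, Ravi and Salman proved that the problem is polynomially solvable with two scenarios and NP-hard with three. We give a simpler proof of the two-scenario theorem. Under one LRO, the expected demand lost by a nonempty set of facilities equals the least cost of assigning the other nodes to distinct incident edges of a maximum spanning tree. One inequality is the pigeonhole principle and the other is Prim's algorithm. The two-scenario problem, with or without opening costs, is then a unit-capacity minimum cost flow problem. We also include short proofs that greedy selection is optimal for one LRO without opening costs, that the original two-scenario linear program has a totally unimodular matrix, and that three scenarios are NP-hard.

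**Keywords** Facility location · Dependent edge failures · Spanning trees · Minimum cost flow

## 1 Introduction

The problem treated here is to place facilities in an undirected network before a disruption destroys some of its edges. Afterwards, the demand of a node is served if a surviving path joins it to a facility. We may open k facilities, and we wish to serve as much demand as possible in expectation. Failures follow the model of Gunnec and Salman (2007), in which a scenario ranks the edges by reliability and destroys the weakest ones first. The instance is called d-LRO if it has d scenarios.

Hassin, Ravi and Salman (2009, 2017) showed that the problem is polynomially solvable for d ≤ 2 and NP-hard for d = 3. Their proof for d = 2 starts from a spanning tree for each scenario. From it they build a *component tree*, which records how the network falls apart. They weight its nodes so that the objective becomes the weight of a union of leaf-to-root paths. Finally they write a linear program on the two component trees and check total unimodularity by the Ghouila-Houri condition. Opening costs are treated by a separate matching construction on the subdivided component trees.

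The problem on component trees is known in biology as maximizing phylogenetic diversity. Steel (2005) and Pardi and Goldman (2005) solved it greedily for one tree, and Spillner et al. (2008) proved NP-hardness for more general systems. The work closest to ours is that of Bordewich, Semple and Spillner (2009), who solved the two-tree case by minimum cost flow. Their flow descends one tree and climbs the other. Each tree edge is doubled, so that only the first unit crossing it collects its weight. The component-tree reformulation followed by this flow is the simplest earlier proof that we know for d = 2.

Our proof keeps the first and last steps of that route, the spanning tree and the call to minimum cost flow. It removes the component trees, their weights and the doubled edges. Those devices are needed because several facilities may serve the same demand, which must be counted only once. We work instead with the nodes that have *no* facility, and for these the cost is a plain sum. Each such node takes its own edge of the spanning tree, and pays for its component when that edge fails. The least expected payment is exactly the expected lost demand (Proposition 3.1). With two scenarios each such node takes one edge from each tree, and this is a flow problem (Proposition 4.1).

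The tools are classical. We use the bottleneck property of maximum spanning trees (Hu 1961), the algorithm of Prim (1957), and the familiar correspondence between rooted forests and assignments of nodes to incident edges. Charging a node for the edge by which Prim's algorithm reaches it is the idea of Bird's (1976) cost allocation rule. We have not seen the identity of Proposition 3.1 elsewhere. Our contribution is this identity and the resulting proof. We do not claim a faster algorithm.

Section 2 defines the problem. Section 3 treats one LRO, Sect. 4 two, and Sect. 5 three. Section 6 concludes. The whole proof of the two-scenario theorem is in Sects. 3.1, 3.2 and 4.1. The other subsections recover companion results and are not used in it.

## 2 Problem definition

The input is an undirected graph $G=(V,E)$ with $n\ge 2$ nodes and $m$ edges, and a demand $w_v\ge 0$ at each node. We write $w(K)=\sum_{v\in K}w_v$, and use the same notation for other node weights. All data are rational, and running times count arithmetic operations.

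### 2.1 Failures under a linear reliability order

Scenario $s\in\{1,\dots,d\}$ occurs with probability $\Pr(s)$ and gives each edge a reliability $p^s_e\in[0,1]$. A threshold $\theta$ is then drawn uniformly from $(0,1]$, and edge $e$ survives exactly when $p^s_e\ge\theta$. This is the LRO model: each edge survives with probability $p^s_e$, and its failure implies the failure of all edges that are no more reliable. We may assume that $G$ is connected, since edges of reliability zero can be added freely.

By a *component* we mean the node set of a connected component of the surviving network. For a set $F\subseteq V$ of facilities, let $L_s(F)$ be the expected total demand, in scenario $s$, of the components that contain no facility. Put $L(F)=\sum_s \Pr(s)L_s(F)$. The expected demand served is $w(V)-L(F)$, so the two problems of Hassin et al. (2017) that concern us are the following.

> MAX-EXP-COVER-LRO: Given $1\le k\le n$, find $F\subseteq V$ with $|F|\le k$ minimizing $L(F)$.
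>
> MAX-EXP-VALUE: Given opening costs $f_v$, find $F\subseteq V$ minimizing $f(F)+L(F)$.

An extra facility never increases $L$, so in the first problem we may require $|F|=k$.

## 3 A single linear reliability order

Here we fix one scenario and drop the index $s$.

### 3.1 The spanning tree

Let $T$ be a spanning tree of $G$ with maximum total reliability. If $e\notin T$, then every edge on the path of $T$ between the ends of $e$ is at least as reliable as $e$, since otherwise an exchange would improve $T$. So whenever $e$ survives, this path survives. Hence $G$ and $T$ have the same components in every realization, and we may discard the edges outside $T$.

### 3.2 Reformulation as an assignment problem

Let $K_v$ be the random component containing $v$. For a node $v$ and an edge $e$ of $T$ incident to it, define

$$c(v,e)=\mathbb E\big[\,w(K_v)\cdot\mathbf 1\{e\text{ fails}\}\,\big].$$

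**Definition 3.1** An *assignment for* $F$ gives each node $v\notin F$ an incident edge $a(v)$ of $T$, with no edge given twice. Its cost is $c(a)=\sum_{v\notin F}c(v,a(v))$.

**Proposition 3.1** *Under a single LRO, for every nonempty $F\subseteq V$, the minimum cost of an assignment for $F$ equals $L(F)$.*

*Proof* Say that $v\notin F$ *pays* in a realization if $a(v)$ fails. Then $c(a)$ is the expected value of

$$\sum_{\text{components }K} w(K)\cdot(\text{number of paying nodes in }K).$$

Take any assignment, and a component $K$ with no facility. The nodes of $K$ hold $|K|$ distinct edges, but only $|K|-1$ surviving edges of $T$ touch $K$. So some node of $K$ pays, and therefore $c(a)\ge L(F)$.

For equality, run Prim's algorithm from $S=F$. While $S\ne V$, take a most reliable edge of $T$ leaving $S$, assign it to its end $v\notin S$, and add $v$ to $S$. If this edge fails, then all edges leaving $S$ at that step fail, so $K_v$ is disjoint from $S$. Thus $v$ pays only if $K_v$ has no facility and $v$ is the first node of $K_v$ to be added. Therefore $c(a)\le L(F)$. □

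As an illustration, let $T$ be the path $u,v,x$ with unit demands, $p_{uv}=0.9$ and $p_{vx}=0.6$. The only assignment for $F=\{x\}$ gives $uv$ to $u$ and $vx$ to $v$. We have $c(u,uv)=0.1$ and $c(v,vx)=2\cdot 0.3+0.1=0.7$. Their sum is $0.8$, which is the expected loss of two units of demand with probability $0.4$.

### 3.3 The greedy algorithm

The greedy algorithm starts from the empty set and repeatedly adds a facility that decreases $L$ the most. Its optimality, known from the work cited in Sect. 1, now follows from the usual alternating path argument.

**Proposition 3.2** *Under a single LRO, the first $k$ greedy choices solve MAX-EXP-COVER-LRO.*

*Proof* The first choice is optimal for $k=1$. It suffices to show that an optimal set $F$ of size $k$, with $1\le k<n$, lies in an optimal set of size $k+1$.

Assignments are matchings in the bipartite node–edge incidence graph of $T$. By Proposition 3.1, $F$ is the set of nodes of $V$ missed by a cheapest matching $M$ of size $n-k$. Let $M'$ be a cheapest matching of size $n-k-1$. The symmetric difference $M\triangle M'$ has a component $P$ that is a path with one more edge from $M$ than from $M'$.

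The matchings $M\triangle P$ and $M'\triangle P$ have sizes $n-k-1$ and $n-k$, and the same total cost as $M$ and $M'$. Hence both are cheapest for their sizes. In $V$, the matching $M\triangle P$ misses exactly $F$ and one end of $P$. By Proposition 3.1, this set is optimal. □

## 4 Two linear reliability orders

Let $T_1,T_2$ be the spanning trees of the two scenarios, and $c_1,c_2$ their assignment costs. We regard the edge sets of the two trees as disjoint.

### 4.1 Polynomial-time solution, with or without opening costs

We use one standard fact (Ahuja et al. 1993, Sect. 9.7). Consider an acyclic network with $O(n)$ nodes and arcs, unit capacities and arbitrary arc costs. The successive shortest path algorithm finds a cheapest integral source–sink flow of every feasible integer value, in total time $O(n^2\log n)$.

**Proposition 4.1** (Main theorem) *With two LROs and arbitrary opening costs, a set $F$ minimizing $f(F)+L(F)$ subject to $|F|=k$ can be found for all $k=1,\dots,n$ in total time $O(m+n^2\log n)$. In particular, MAX-EXP-COVER-LRO and MAX-EXP-VALUE with two LROs are solvable within this time.*

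*Proof* Form a network with a source $\sigma$, a sink $\tau$, a node for each edge of $T_1$ and of $T_2$, and two copies $v',v''$ of each $v\in V$. Its arcs have capacity one. They are the arcs of the paths

$$\sigma\xrightarrow{\;0\;} e_1\xrightarrow{\;\Pr(1)\,c_1(v,e_1)\;} v'\xrightarrow{\;-f_v\;} v''\xrightarrow{\;\Pr(2)\,c_2(v,e_2)\;} e_2\xrightarrow{\;0\;}\tau ,$$

where $e_1\in T_1$ and $e_2\in T_2$ are incident to $v$. Each arc is included once, with the cost shown.

An integral flow of value $n-k$ consists of $n-k$ such paths that share only $\sigma$ and $\tau$. This is the same as a set $F$ of $k$ unvisited nodes of $V$, together with an assignment $a_1$ for $F$ in $T_1$ and an assignment $a_2$ for $F$ in $T_2$. The flow costs

$$\Pr(1)\,c_1(a_1)+\Pr(2)\,c_2(a_2)+f(F)-f(V).$$

For fixed $F$ the two assignments are chosen independently. By Proposition 3.1, the least value of this expression is $L(F)+f(F)-f(V)$. So a cheapest flow of value $n-k$ gives an optimal $F$.

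The trees are found in time $O(m+n^2)$. Each tree has at most $n$ realizations, so its $2(n-1)$ costs are computed in time $O(n^2)$. The network has $4n$ nodes and $7n-6$ arcs, which gives the stated bound. For MAX-EXP-COVER-LRO take $f=0$. For MAX-EXP-VALUE take the best of the $n$ solutions and the empty set. □

### 4.2 Total unimodularity of the original linear program

Our network already gives a linear program of size $O(n)$ with a totally unimodular matrix, namely its node–arc incidence matrix. Hassin et al. (2017) state their theorem for a different program, LP1, so we prove that statement as well.

LP1 is defined on two rooted trees with common leaf set $V$ and disjoint sets $V_1,V_2$ of internal nodes. It has a variable $x_j\in[0,1]$ for each node, and the constraints

$$x_v-\sum_{j\text{ child of }v}x_j\le 0\quad(v\in V_1\cup V_2),\qquad\qquad \sum_{l\in V}x_l=k .$$

We use Tutte's theorem on network matrices (Schrijver 1986, Sect. 19.3). Take a tree with directed arcs, and form a matrix with a row for each arc and a column for each of a given list of paths in the tree. Let an entry be $+1$, $-1$ or $0$ according as the path uses the arc forwards, backwards or not at all. The theorem says that this matrix is totally unimodular.

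**Proposition 4.2** *The constraint matrix of LP1 is totally unimodular.*

*Proof* Add a parent $\alpha$ above the first root and a parent $\beta$ above the second. Consider the double star with an arc $\alpha\to v$ for the row of each $v\in V_1$, an arc $v\to\beta$ for the row of each $v\in V_2$, and the arc $\alpha\to\beta$ for the cardinality row. In this double star:

- the column of $v\in V_1$ is the path from its parent to $v$;
- the column of $v\in V_2$ is the path from $v$ to its parent;
- the column of a leaf is the path from its parent in $V_1$ to its parent in $V_2$.

So the matrix is a network matrix. The bounds on the variables add unit rows, which preserve total unimodularity. □

The columns here run down one tree and up the other, so this argument is a matrix form of the construction of Bordewich et al. (2009).

## 5 Hardness for three linear reliability orders

For completeness we give the other side of the boundary. The reduction is that of Hassin et al. (2017), except that we use unit demands, the same in every scenario.

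**Proposition 5.1** *MAX-EXP-COVER-LRO with three LROs is strongly NP-hard, even with unit demands and 0–1 reliabilities.*

*Proof* In three-dimensional matching we are given three disjoint sets of size $r$ and a family of triples, each with one element from each set. It is NP-complete to decide whether some $r$ of the triples cover all $3r$ elements (Karp 1972). We may assume that every element lies in a triple.

Let $G$ be the complete graph on the triples, with unit demands, $k=r$ and three equally likely scenarios. In scenario $s$, an edge has reliability 1 if its ends agree in coordinate $s$, and 0 otherwise. Each component in scenario $s$ then consists of the triples containing one element of the $s$-th set. Hence $L(F)=0$ exactly when the triples in $F$ cover all the elements. □

With pairs in place of triples, the same construction shows that the 2-LRO problem contains bipartite perfect matching. Any proof of Proposition 4.1 must therefore supply or invoke an algorithm at least that strong.

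## 6 Conclusions

Under one LRO, the expected demand lost by a nonempty facility set is the value of an assignment problem on a maximum spanning tree. Two such assignment problems meet in a unit-capacity flow. This proves the two-scenario theorem of Hassin, Ravi and Salman without component trees, and it handles a prescribed number of facilities and opening costs in one construction. We have not treated their variants with facility capacities or distance limits.

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) Network flows: theory, algorithms, and applications. Prentice Hall, Englewood Cliffs

Bird CG (1976) On cost allocation for a spanning tree: a game theoretic approach. Networks 6:335–350

Bordewich M, Semple C, Spillner A (2009) Optimizing phylogenetic diversity across two trees. Appl Math Lett 22(5):638–641

Gunnec D, Salman FS (2007) Assessing the reliability and the expected performance of a network under disaster risk. In: Proceedings of the international network optimization conference (INOC), Spa, Belgium

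Hassin R, Ravi R, Salman FS (2009) Tractable cases of facility location on a network with a linear reliability order of links. In: Algorithms – ESA 2009, LNCS. Springer, Berlin

Hassin R, Ravi R, Salman FS (2017) Multiple facility location on a network with linear reliability order of edges. J Comb Optim 34:931–955

Hu TC (1961) The maximum capacity route problem. Oper Res 9:898–900

Karp RM (1972) Reducibility among combinatorial problems. In: Miller RE, Thatcher JW (eds) Complexity of computer computations. Plenum, New York, pp 85–103

Pardi F, Goldman N (2005) Species choice for comparative genomics: being greedy works. PLoS Genet 1(6):e71

Prim RC (1957) Shortest connection networks and some generalizations. Bell Syst Tech J 36:1389–1401

Schrijver A (1986) Theory of linear and integer programming. Wiley, Chichester

Spillner A, Nguyen BT, Moulton V (2008) Computing phylogenetic diversity for split systems. IEEE/ACM Trans Comput Biol Bioinform 5(2):235–244

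Steel M (2005) Phylogenetic diversity and the greedy algorithm. Syst Biol 54(4):527–529
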